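# Entropic indistinguishability of causal relations is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two causal structures allow the same entropies on a given set of marginals, and show that no algorithm can decide this. The result holds without latent variables, for structures that differ by one arrow, and in the marginal scenario of information causality, where only disjoint input–guess pairs and one message are observed. Our main tool is a family of causal structures whose entire entropy cone is controlled by a single point. From every matroid of rank three it produces an arrow that is invisible to entropies exactly when the matroid is almost entropic. Probabilities always detect this arrow, and Shannon-type inequalities never do. It also follows that the critical edges of index coding cannot be recognized by any algorithm.

## I. Introduction

Before testing two hypotheses against each other, one would like to know whether the available data could ever separate them. For Bayesian networks whose variables are all observed jointly, the answer is a classical one: it suffices to compare adjacencies and unshielded colliders [1]. Often, however, only some marginals are accessible. The constraints on their probabilities are then nonlinear, and it is common to work with their entropies instead [2,3]. Each causal structure is thereby represented by a convex cone.

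Budroni, Miklin, and Chaves [4] studied what can be distinguished in this setting. Using adhesivity, they showed that a causal structure imposes nothing on the marginals if its independence relations all hold in a triangulation of the marginal scenario. Any two such structures are therefore indistinguishable. They also identified a regime in which adhesivity cannot be combined with the causal constraints, and illustrated it with the scenario of information causality [5]. This suggests a question. Is there a criterion that tells, in every regime, whether two causal structures have the same marginal entropy cone?

A special case has been studied in another language. If the guesses in an information causality experiment may depend on some of the other inputs, one obtains an index coding problem [6]. Tahmasbi, Shahrasbi, and Gohari [7] asked which edges of such a problem are *critical*, meaning that their removal shrinks the capacity region. They showed that a critical edge lies on a directed cycle. Arbabjolfaei and Kim [8] showed that every edge on an induced directed cycle is critical. Neither condition is both necessary and sufficient.

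Several related problems are known to be undecidable. These include the solvability of networks and the implication of conditional independences [9,10], and membership in the closed entropy cone [11]. Recent work adds the validity of linear information inequalities and threshold questions for the broadcast rate of index coding [12]. Each of these problems concerns one point or one inequality. Two cones, however, can agree at the point that encodes a hard instance and differ elsewhere, for example where some variables are constant and others have entropy to spare. A reduction to indistinguishability must control all such points at once.

The goal of this paper is to give such a reduction. Encodings of matroids in networks and index coding problems go back to Refs. [13–15], and the passage from networks to directed graphs and index codes to Refs. [16,17]. We also borrow the use of type classes [18] and of coverings by translates [19]. The undecidable problem we start from is that of Yashfe [11]. Our contribution is an encoding for which the whole cone can be computed whenever the encoded instance is solvable.

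## II. Summary of the results

We consider independent inputs $X_v$, a message $M$, and guesses $Y_v$. A directed graph $D$ specifies which other inputs each guess may use. Only the pairs $\{X_v,Y_v\}$ and the message are observed. Their entropies obey a finite list of information causality inequalities.

With every system of functional dependences we associate a graph $D$. The information causality inequalities describe its marginal cone completely if and only if the system has an almost entropic solution (Th. 2). Adding a few arrows leaves the inequalities unchanged but makes them complete in every case. The added arrows are thus invisible exactly when such a solution exists.

For a matroid of rank $r\ge3$, it is enough to add $r-2$ arrows, and the Shannon approximations of the two cones always agree (Th. 3). It follows that the visibility of a single arrow is undecidable, as is the criticality of an edge (Th. 4).

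Sec. III collects the necessary notions. Sec. IV gives the construction, Sec. V determines when its inequalities are complete, and Sec. VI proves undecidability. Sec. VII contains examples, and Sec. VIII some open questions.

## III. Preliminary notions

### A. Entropic cone

A *polymatroid* on a finite set is a monotone submodular set function $h$ with $h(\emptyset)=0$. Polymatroids form the Shannon cone $\Gamma$. We use the notation $h(A|B)$ and $I(A:B|C)$ for all of them, and say that $B$ *determines* $A$ if $h(A|B)=0$. This relation is transitive. We will need the identity

$$h(x|y,Z)=h(x|Z)+h(y|x,Z)-h(y|Z). \tag{1}$$

As in Ref. [4], $\Gamma^*\subset\Gamma$ is the closure of the set of entropy vectors of finite-valued random variables. It is a convex cone [20], and its elements are called *almost entropic*. Deleting or duplicating variables preserves this property. So does conditioning, $h\mapsto h(\cdot|Z)$, since a vector of conditional entropies is an average of entropy vectors.

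We identify a *matroid* with its rank function, an integer-valued polymatroid that is at most one on singletons. A *circuit* is a minimal dependent set.

**Theorem 1 (Yashfe [11]).** *No algorithm decides whether a given finite matroid is almost entropic.*

### B. Causal structures and marginal scenarios

For a directed acyclic graph $\mathcal G$, let $L_{\mathcal G}$ be the subspace on which $I(A:B|C)=0$ for every $d$-separation of $\mathcal G$. A polymatroid lies in $L_{\mathcal G}$ if, in some topological order, each variable is independent of its predecessors given its parents [21]. Adding arrows can only enlarge $L_{\mathcal G}$.

A marginal scenario $\mathcal M$ is a collection of jointly observed sets, and $\Pi_{\mathcal M}$ is the projection onto the entropies of their subsets. We call $\mathcal G$ and $\mathcal G'$ *entropically indistinguishable* if

$$\Pi_{\mathcal M}(\Gamma^*\cap L_{\mathcal G})=\Pi_{\mathcal M}(\Gamma^*\cap L_{\mathcal G'}).$$

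### C. Information causality

Let $D$ be a directed graph on a set $V$, without loops but possibly with cycles. Write $\mathrm{In}(v)$ for the in-neighbors of $v$. The acyclic causal structure $\mathcal G_D$ has the arrows

$$X_v\to M\to Y_v\quad(v\in V),\qquad X_u\to Y_v\quad(u\in\mathrm{In}(v)).$$

The marginal scenario consists of the pairs $\{X_v,Y_v\}$ and the singleton $\{M\}$. When $D$ has two vertices and no arrows, this is the example of Ref. [4]. We write

$$\Lambda^*(D)=\Pi_{\mathcal M}(\Gamma^*\cap L_{\mathcal G_D}),\qquad \Lambda(D)=\Pi_{\mathcal M}(\Gamma\cap L_{\mathcal G_D}),$$

with coordinates $H(X_v)$, $H(Y_v)$, $I_v=I(X_v:Y_v)$, and $H(M)$.

A set $S\subset V$ is *acyclic* if it contains no directed cycle of $D$. Let $C(D)$ be the cone defined by $0\le I_v\le\min\{H(X_v),H(Y_v)\}$ and the *information causality inequalities*

$$\sum_{v\in S}I_v\le H(M)\qquad\text{for all acyclic }S. \tag{2}$$

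The following argument is standard [5,6].

**Observation 1.** $\Lambda^*(D)\subset\Lambda(D)\subset C(D)$.

*Proof.—* Order $S$ so that its arrows point forward. Let $U_v$ consist of $V\setminus S$ and the elements of $S$ before $v$, so that $\mathrm{In}(v)\subset U_v$. Data processing and the independence of the inputs give

$$I_v\le I(X_v:M,X_{U_v})=I(X_v:M|X_{U_v}).$$

The sum over $v\in S$ is $I(X_S:M|X_{V\setminus S})\le H(M)$. $\square$

Let $[S,c]$ be the vector with $H(M)=c$ and with $H(X_v)=H(Y_v)=I_v$ equal to one on $S$ and zero elsewhere. The cone $\Lambda^*(D)$ always contains the following *elementary vectors*:

- $[\{v\},1]$, obtained by sending one bit;
- $[\{u,v\},1]$ for every 2-cycle $u\leftrightarrow v$, obtained by sending the sum of two bits;
- the *noise vectors*, for which one variable is a fair bit and all others are constant.

### D. Index coding

A zero-error index code for $D$ is a function $M$ of the inputs such that each $X_v$ can be computed from $M$ and $X_{\mathrm{In}(v)}$. The *capacity region* is the closure of the set of nonnegative tuples $(R_v)$ for which some code has $R_v\le(\text{bits of }X_v)/(\text{bits of }M)$ for all $v$. It is convex and satisfies $\sum_{v\in S}R_v\le1$ for every acyclic $S$ [6,8]. If these inequalities describe it completely, we say that the *acyclic bound is tight*.

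Call $[S,c]$ *achievable* if, for every $\varepsilon>0$, some code has inputs in $\mathbb Z_q$ on $S$ (with $q\ge2$), constant inputs elsewhere, and at most $q^{c+\varepsilon}$ messages. Equivalently, the tuple equal to $1/c$ on $S$ and zero elsewhere lies in the capacity region.

An achievable vector belongs to $\Lambda^*(D)$. To see this, take uniform inputs and $Y_v=X_v$, divide all entropies by $\log q$, pass to a convergent subsequence, and add noise to $M$ if necessary.

## IV. Causal structures associated with a system of dependences

### A. The construction

A *dependence system* $\Sigma=(E,B,T)$ consists of an ordered finite set $E$, a subset $B\subset E$ of size $r\ge1$, and a set $T$ of *tests*. A test is a pair $(A,e)$ in which $e\in E$ and all elements of $A\subset E$ precede $e$. A *solution* is a polymatroid $f$ on $E$ such that

$$f(e)\le1\ \ (e\in E),\qquad f(B)=f(E)=r,\qquad f(e|A)=0\ \ ((A,e)\in T). \tag{3}$$

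Elements and tests will both be called *stations*. We order the set $K=E\cup T$ of stations by listing the elements in their given order, each followed immediately by its tests. Put $N=|K|$.

Each station $p$ in $P=B\cup T$ gets a *partner* $p'$. There is one further vertex $o$, the *hub*. Thus

$$V=\{o\}\cup K\cup P',\qquad |V|-N=1+|P|.$$

Let $k^-$ be the predecessor of the station $k$, with $k^-=o$ for the first station. The graph $D_\emptyset$ is defined by

$$
\begin{aligned}
\mathrm{In}(e)&=\{e^-\}\cup\{s':s\in T,\ s<e\}\cup B' &&(e\in E),\\
\mathrm{In}(t)&=\{t^-\}\cup\{s':s\in T,\ s\le t\} &&(t\in T),\\
\mathrm{In}(b')&=\{o,b\} &&(b\in B),\\
\mathrm{In}(t')&=\{o,t\}\cup A &&(t=(A,e)\in T),\\
\mathrm{In}(o)&=\{\text{last station}\}\cup P'.
\end{aligned}\tag{4}
$$

For $J\subset B$, the graph $D_J$ has an additional arrow from $b'$ to the first test of $b$, for each $b\in J$ that has a test.

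The idea is that the value of the hub must travel through all the stations. At an element $e$ it is masked by a value $a_e$. The tests of $e$ have no access to $B'$, so they cannot remove this mask. The partner of a test $(A,e)$ can then recover its own value only if $a_e$ is computable from $a_A$. An additional arrow allows the mask $a_b$ to be removed.

### B. The information causality cone

Although the arrows in Eq. (4) encode all of $\Sigma$, the inequalities (2) do not depend on the sets $A$ or on $J$.

**Lemma 1.** *A set is acyclic in $D_J$ if and only if it contains none of the sets*

$$\{o,p'\},\quad\{p,p'\}\quad(p\in P),\qquad \{o\}\cup K.$$

*Proof.—* Each listed set carries a directed cycle. Conversely, let $Z$ be a directed cycle containing none of the listed pairs. It contains no $b'\in B'$, because the only in-neighbors of $b'$ are $o$ and $b$. In particular, it uses no additional arrow.

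If $o\in Z$, then $Z$ contains no partner. The only arrows within $\{o\}\cup K$ form one cycle through all its vertices, so $Z$ is that cycle.

If $o\notin Z$, then $Z\subset K\cup T'$. Insert each $t'$ immediately after $t$ in the order of stations. The only backward arrows are then $t'\to t$. Hence $Z$ contains some pair $\{t,t'\}$, a contradiction. $\square$

All the graphs $D_J$ therefore have the same cone $C(D_J)$, which we call $C$. Their acyclic sets have at most $N$ elements, so $[V,N]\in C$. The next lemma reduces the whole cone to this point and its restrictions.

**Lemma 2.** *Every point of $C$ is a nonnegative combination of elementary vectors and vectors $[S,N]$ with $S\subset V$.*

*Proof.—* Given a point of $C$, put

$$m=\min_{k\in K}I_k,\qquad d_p=(I_{p'}-I_p)^+,$$

where $x^+=\max\{x,0\}$. We apply Eq. (2) to two acyclic sets obtained from $K$. In the first, a minimizing station is replaced by $o$. In the second, every $p$ with $d_p>0$ is replaced by $p'$. This gives

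$$H(M)\ge\sum_{k\in K}I_k+\max\Big\{I_o-m,\ \sum_{p\in P}d_p\Big\}. \tag{5}$$

We now build a combination with the required values $I_v$ whose *cost*, that is, its coordinate $H(M)$, equals the right-hand side.

First let $\lambda=\min\{I_o,m\}$, and take

$$\int_0^\lambda[\{v:I_v>s\},N]\,ds.$$

This is a finite combination. It costs $\lambda N$ and leaves at each vertex the remainder $R_v=(I_v-\lambda)^+$.

Next, for each $p\in P$, use $[\{p,p'\},1]$ with weight $\min\{R_p,R_{p'}\}$. Supply what is left at the stations with vectors $[\{k\},1]$. This step costs $\sum_k(I_k-\lambda)$, bringing the total to $\sum_kI_k$.

Since $I_p\ge\lambda$, the amount still missing at $p'$ is $(R_{p'}-R_p)^+=d_p$. At the hub it is $(I_o-m)^+$. Use the vectors $[\{o,p'\},1]$ until either the hub or all partners are supplied, and then use single vertices. This costs the maximum in Eq. (5).

Finally, noise vectors raise $H(M)$, $H(X_v)$, and $H(Y_v)$ to their given values. $\square$

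## V. Completeness of the information causality inequalities

The main result of this section is the following.

**Theorem 2.** *For every dependence system $\Sigma$:*

*(i) $\Lambda(D_\emptyset)=C$ if and only if $\Sigma$ has a solution.*

*(ii) $\Lambda^*(D_\emptyset)=C$ if and only if $\Sigma$ has an almost entropic solution. This is also equivalent to tightness of the acyclic bound for $D_\emptyset$.*

*(iii) $\Lambda^*(D_B)=C$, and the acyclic bound is tight for $D_B$.*

We prove the ingredients in Secs. V A–C and combine them in Sec. V D.

### A. From marginal entropies to solutions

**Lemma 3.** *If $[V,N]\in\Lambda(D_\emptyset)$, then $\Sigma$ has a solution. If $[V,N]\in\Lambda^*(D_\emptyset)$, it has an almost entropic one.*

*Proof.—* Let $h$ be a polymatroid compatible with the causal structure that projects to $[V,N]$, and put $g(S)=h(X_S|M)$. Then

$$g(v)\le1,\qquad g(v|\mathrm{In}(v))=0,\qquad g(V)\ge1+|P|. \tag{6}$$

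The second relation follows from $1=I_v\le I(X_v:M,X_{\mathrm{In}(v)})$. The third follows from $g(V)\ge h(X_V)-h(M)=|V|-N$. From now on, determination refers to $g$.

By induction along the stations, each $k\in K$ is determined by $o$, $B'$, and the partners of the tests $s\le k$. Hence $\{o\}\cup P'$ determines $V$. By Eq. (6), its $1+|P|$ members are independent and each has value one. Moreover, given $P'$, every vertex of the cycle $\{o\}\cup K$ determines the next. Therefore

$$g(k|P')=g(o|P')=1\qquad(k\in K). \tag{7}$$

Define $f(S)=g(S|o,T')$ for $S\subset E$. Clearly $f(e)\le1$. Given $o$ and $T'$, the set $B'$ determines $E$, and $B$ determines $B'$. Thus $f(B)=f(E)=r$.

It remains to check a test $t=(A,e)$. Every station after $e$ and up to $t$ is a test, so $e$ and $T'$ determine $t$. By Eq. (7), $g(t|T')\ge1$. Equation (1) gives

$$g(e|t,T')=g(e|T')-g(t|T')\le0. \tag{8}$$

The elements of $A$ precede $t$, so $\{o\}\cup A$ is determined by $\{o\}\cup(P'\setminus\{t'\})$. Hence $g(t'|o,A)=1$. On the other hand, $g(t'|t,o,A)=0$ by Eq. (6). Using Eq. (1) again,

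$$g(t|t',o,A)=g(t|o,A)-1\le0. \tag{9}$$

By Eqs. (9) and (8), the set $\{o\}\cup T'\cup A$ determines first $t$ and then $e$. So $f(e|A)=0$.

Finally, $f$ is obtained from $h$ by conditioning and deleting variables. It is therefore almost entropic whenever $h$ is. $\square$

### B. From almost entropic solutions to codes

A *$J$-table* over $\mathbb Z_q$ is a set $\mathcal A\subset\mathbb Z_q^E$ whose words $a$ satisfy the following conditions:

- $a_b=0$ for $b\in J$;
- the whole word is a function of $a_{B\setminus J}$;
- $a_e$ is a function of $a_A$ for every test $(A,e)$.

We say that $\Sigma$ *has large $J$-tables* if, for every $\varepsilon>0$, there are $J$-tables of size at least $q^{r-|J|-\varepsilon}$ for arbitrarily large $q$.

**Lemma 4.** *If $\Sigma$ has an almost entropic solution $f$, then it has large $\emptyset$-tables.*

*Proof.—* List the tests together with the pairs $(B,e)$ for $e\notin B$, and let $n$ be the length of this list. Choose random variables $(Z_e)_{e\in E}$, with rational probabilities, whose joint entropies are all within $\delta$ of $f$. Then $H(Z_e|Z_A)\le2\delta$ for each listed pair $(A,e)$.

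Let $\ell$ be a multiple of the denominators. Let $\mathcal Z$ be the set of sequences of length $\ell$ whose empirical distribution is exactly that of $Z_E$, and let $\mathcal Z_S$ be its projection to the components in $S$. We use the standard counts for type classes [20]:

$$2^{\ell H(Z_S)-O(\log\ell)}\le|\mathcal Z_S|\le2^{\ell H(Z_S)},$$

and a member of $\mathcal Z_A$ has at most $2^{\ell H(Z_e|Z_A)}$ extensions to $\mathcal Z_{A\cup\{e\}}$.

Each $\mathcal Z_e$ can thus be embedded in $\mathbb Z_q$ with $q=\lceil2^{(1+\delta)\ell}\rceil$. For every listed pair $(A,e)$ and every member of $\mathcal Z_A$, number its extensions consecutively. Each word of $\mathcal Z$ then receives a list of $n$ numbers, each at most $2^{2\delta\ell}$.

Keep the words that receive the most frequent list. On these words all listed dependences hold exactly, and there are at least

$$2^{\ell(r-\delta-2n\delta)-O(\log\ell)}$$

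of them. Taking $\delta$ small and then $\ell$ large proves the claim. $\square$

**Lemma 5.** *If $\Sigma$ has large $J$-tables, then $\Lambda^*(D_J)=C$ and the acyclic bound is tight for $D_J$.*

*Proof.—* Let $a$ range over a $J$-table of size at least $q^{r-|J|-\varepsilon}$. Let $z$, $w_t$ for $t\in T$, and $u_b$ for $b\in J$ range freely over $\mathbb Z_q$. Set $u_e=0$ for $e\notin J$. Define $x\in\mathbb Z_q^V$ by

$$
\begin{gathered}
x_o=z,\qquad x_{t'}=w_t,\qquad x_{b'}=a_b+u_b,\\
x_e=z+a_e+u_e,\qquad x_t=z+a_e+w_t\quad\text{for }t=(A,e).
\end{gathered}\tag{10}
$$

The coordinates $x_{B'}$ determine both $a$ and $u$. Distinct parameters thus give distinct words, and the set $\mathcal W$ of these words has size at least $q^{|V|-N-\varepsilon}$.

On $\mathcal W$, every coordinate is a function of the coordinates of its in-neighbors:

- An element, or the hub, obtains $a$ and $u$ from $x_{B'}$. It obtains $z$ from its predecessor on the long cycle, subtracting $w_s$ if that predecessor is a test $s$.
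- A test $t=(A,e)$ obtains $z+a_e$ from its predecessor and adds $w_t$. If the predecessor is a test $s$, it subtracts $w_s$. If the predecessor is $e\in J$, it subtracts $u_e=x_{e'}$, which the additional arrow supplies.
- A partner $b'$ computes $x_b-x_o$.
- The partner of $t=(A,e)$ knows $a_A$, since $a_c=0$ for $c\in J$ and $a_c=x_c-x_o$ otherwise. It computes $a_e$ and then $w_t=x_t-x_o-a_e$.

Every translate of $\mathcal W$ has the same property. A given point is missed by $n$ independent uniform translates with probability at most $\exp(-nq^{-N-\varepsilon})$. By the union bound, some

$$n=\lceil q^{N+\varepsilon}(1+|V|\ln q)\rceil$$

translates cover $\mathbb Z_q^V$. Let the message name the first translate that contains the tuple of inputs. This is a zero-error code, and $n\le q^{N+2\varepsilon}$ for large $q$. Hence $[V,N]$ is achievable.

Fixing the inputs outside $S$ shows that every $[S,N]$ is achievable. Lemma 2 and Obs. 1 now give $\Lambda^*(D_J)=C$.

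For the capacity region, let $(R_v)$ satisfy the acyclic bound. Apply Lemma 2 to the point with $H(X_v)=H(Y_v)=I_v=R_v$ and $H(M)=1$. It expresses $(R_v)$ as a convex combination of zero and tuples in the capacity region. $\square$

### C. From arbitrary solutions to the Shannon cone

**Lemma 6.** *If $\Sigma$ has a solution $f$, then $\Lambda(D_\emptyset)=C$.*

*Proof.—* We imitate Eq. (10) with polymatroids. Suppose that $\alpha,\beta$ are elements of a polymatroid $g$, with $g(\alpha)=1$ and $g(\beta)\le1$. Adjoin an element $\sigma$ by setting

$$g(S\cup\{\sigma\})=\min\{g(S)+1,\ g(S\cup\{\alpha,\beta\})\}.$$

This is a principal extension, and hence a polymatroid [22]. The formula shows that $g(\sigma)=1$ and that any two of $\alpha,\beta,\sigma$ determine the third. We write $\sigma=\alpha\oplus\beta$.

Start with elements $a_e$ carrying the polymatroid $f$, and add independent elements $z$ and $w_t$ of value one. Put

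$$x_o=z,\quad x_{t'}=w_t,\quad x_{b'}=a_b,\quad x_e=z\oplus a_e,\quad x_t=w_t\oplus x_e\ \text{ for }t=(A,e).$$

For $J=\emptyset$, the four checks in Lemma 5 use only the dependences in Eq. (3) and the fact that any two of $\alpha,\beta,\alpha\oplus\beta$ determine the third. The elements $x_v$ therefore define a polymatroid $g$ on $V$ that satisfies Eq. (6), with $g(V)=|V|-N$.

Now set

$$h(X_S)=|S|,\qquad h(M,X_S)=N+g(S).$$

This function is submodular because $g$ is submodular with increments at most one. It is monotone because $g(S)\ge g(V)-|V\setminus S|=|S|-N$. Let $Y_v$ be a duplicate of $X_v$. The inputs are independent, and every other variable is determined by its parents. So $h$ is compatible with the causal structure, and it projects to $[V,N]$.

Conditioning on $X_{V\setminus S}$ preserves both the independence and the determinations. It gives $[S,c]$ with $c\le N$, and adding noise gives $[S,N]$. Lemma 2 and Obs. 1 finish the proof. $\square$

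### D. Proof of Theorem 2

Since $[V,N]\in C$, part (i) follows from Lemmas 3 and 6.

For part (ii), an almost entropic solution implies the other two conditions by Lemmas 4 and 5. Conversely, each of those conditions implies $[V,N]\in\Lambda^*(D_\emptyset)$, so Lemma 3 applies.

For part (iii), the zero word alone is a $B$-table of the required size, and Lemma 5 applies. $\square$

## VI. Indistinguishability of causal structures

We now apply the construction to matroids.

**Theorem 3.** *From a matroid $\rho$ of rank $r\ge3$ one can compute graphs $D\subset D^+$ on the same vertices, differing by $r-2$ arrows, such that*

$$\Lambda(D)=\Lambda(D^+)=\Lambda^*(D^+)=C(D)$$

*and the acyclic bound is tight for $D^+$. Moreover, the following are equivalent:*

*(i) $\rho$ is almost entropic;*

*(ii) $\mathcal G_D$ and $\mathcal G_{D^+}$ are entropically indistinguishable;*

*(iii) $D$ and $D^+$ have the same capacity region.*

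*Proof.—* Order the ground set $E_0$ of $\rho$. Append parallel copies of the elements of one basis, and call this set of copies $B$. On $E=E_0\cup B$, take as tests all pairs $(A,e)$ for which $A\cup\{e\}$ is a circuit and $e$ is its last element. The rank function of the extended matroid is a solution, and it is almost entropic if $\rho$ is.

We claim that every solution $f$ agrees with $\rho$ on $E_0$. Add the elements of a set $S\subset E_0$ in increasing order. An element spanned by the earlier ones is the last element of a circuit within $S$, so it contributes zero to $f(S)$. Any other element contributes at most one. Hence $f(S)\le\rho(S)$.

If $B_0\subset E_0$ is a basis, every $b\in B$ is the last element of a circuit in $B_0\cup\{b\}$. Thus $f(B_0)\ge f(B)=r$. For $S\subset B_0$ this gives

$$f(S)\ge r-|B_0\setminus S|=|S|.$$

Every independent set lies in a basis, so monotonicity gives $f\ge\rho$. This proves the claim. The system therefore always has a solution, and it has an almost entropic one exactly when $\rho$ is almost entropic.

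Choose $J\subset B$ of size $r-2$, and set $D=D_\emptyset$ and $D^+=D_J$. Each $b\in B$ has a test, since it is parallel to an earlier element. The two graphs thus differ by exactly $r-2$ arrows.

Contract $J$ in the extended matroid, keeping its elements as loops. The result has rank two. For every sufficiently large prime $q$, it is represented by linear forms $a_e$ on $\mathbb Z_q^2$: give the loops the zero form and the parallel classes pairwise nonproportional forms. Contraction preserves the dependences, and $B\setminus J$ is a basis of the contraction. The values of these forms are therefore a $J$-table of size $q^2$.

By Lemma 5, $\Lambda^*(D^+)=C$ and the acyclic bound is tight for $D^+$. The remaining statements follow from Obs. 1 and Th. 2. $\square$

For a matroid of rank three on $n$ elements, the two causal structures have $O(n^4)$ variables and differ by one arrow.

**Theorem 4.** *The following problems are undecidable.*

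*(a) Given $\mathcal G_D$ and one of its arrows $X_u\to Y_v$, decide whether deleting the arrow gives an entropically indistinguishable structure.*

*(b) Given an index coding problem and one of its edges, decide whether the edge is critical.*

*(c) Given $D$, decide whether $\Lambda^*(D)=C(D)$.*

*Problems (a) and (b) remain undecidable under the promise that the Shannon cones $\Lambda$ before and after the deletion both equal $C(D)$.*

*Proof.—* Matroids of rank at most two are representable over a finite field, and hence almost entropic. So Th. 1 also holds for matroids of rank at least three. Given such a matroid, add the arrows of Th. 3 one at a time:

$$D=D^{(0)}\subset D^{(1)}\subset\dots\subset D^{(r-2)}=D^+.$$

The cones $\Lambda$, the cones $\Lambda^*$, and the capacity regions each form a nondecreasing sequence. All the cones $\Lambda$ equal $C$, so the promise holds at every step.

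By Th. 3, the matroid is almost entropic if and only if no step changes $\Lambda^*$. This is equivalent to no step changing the capacity region, and also to $\Lambda^*(D)=C(D)$. An algorithm for any of the three problems would contradict Th. 1. $\square$

Two changes of definition leave these results intact. First, one may replace $\Lambda^*(D)$ by the closed convex cone generated by the marginal entropies of distributions that factorize exactly. That cone is contained in $\Lambda^*(D)$, and the codes of Lemma 5 factorize exactly.

Second, one may allow a latent common cause $Z$ of the message and the guesses, independent of the inputs. Then $I(X_V:M,Z)\le H(M)$, so the proofs of Obs. 1 and Lemma 3 work with $(M,Z)$ in place of $M$.

## VII. Examples

### A. An arrow seen by probabilities but not by entropies

Let $D$ consist of the 2-cycles $1\leftrightarrow2$ and $1\leftrightarrow3$, and consider adding $2\to3$. This edge appears as a noncritical one in Ref. [7]. With or without it, Eq. (2) reduces to

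$$I_1\le H(M),\qquad I_2+I_3\le H(M).$$

Pairing input 1 with inputs 2 and 3, as in the last step of Lemma 2, shows that elementary vectors generate this cone. The arrow is thus invisible to entropies.

In contrast, marginal probabilities detect every arrow $u\to v$ of every graph $D$. Let $X_v$ be two fair bits, let $X_u$ be a fair bit, and make all other inputs constant. Let $M$ be the bit of $X_v$ selected by $X_u$, and put $Y_v=(X_u,M)$. The matrix of joint probabilities of $X_v$ and $Y_v$ has rank three.

Without the arrow, these marginals would force $X_v$ and $Y_v$ to be independent given the binary variable $M$. The rank would then be at most two. Distinct graphs $D$ are therefore always distinguishable by probabilities, and the undecidability arises entirely in the passage to entropies.

### B. An arrow missed by all Shannon-type inequalities

The Vámos matroid has rank four and violates the Zhang–Yeung inequality [13,23], so it is not almost entropic. Theorem 3 gives two structures, differing by two arrows, with equal Shannon cones and different entropy cones. Adding the arrows in turn, at least one changes the entropy cone. It was known that non-Shannon inequalities can improve bounds in index coding [24]. Here they reveal an arrow that affects no Shannon-type constraint on the observed entropies.

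The opposite error occurs in the five-variable example of Ref. [4]. There, deleting the arrow between the last two variables of a complete network changes the projected Shannon cone, while adhesivity shows that the true cone is unchanged. Equality of Shannon cones is thus neither necessary nor sufficient for entropic indistinguishability.

## VIII. Conclusion

We have shown that no computable criterion decides whether two Bayesian networks can be distinguished by their marginal entropies. The obstruction appears for a single arrow, with no latent variables and with pairwise disjoint observed sets. Any computable sufficient condition, such as the one obtained from triangulations, must therefore miss some indistinguishable pairs. Likewise, no computable condition can close the gap between the necessary and the sufficient conditions for critical edges.

Several questions remain. Our construction uses the directions of the arrows, and it does not settle the problem for Markov random fields. It also needs an unbounded number of observed pairs, and we do not know what happens for general networks when that number is fixed. Finally, if a matroid is not almost entropic, the point $[V,N]$ satisfies every information causality inequality but cannot be approached classically. It would be interesting to know for which matroids shared entanglement makes it attainable.

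## References

[1] T. Verma and J. Pearl, *Equivalence and synthesis of causal models*, Proc. 6th Conf. on Uncertainty in Artificial Intelligence (1990).

[2] S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. **61**, 662 (1988).

[3] R. Chaves, L. Luft, and D. Gross, New J. Phys. **16**, 043001 (2014).

[4] C. Budroni, N. Miklin, and R. Chaves, *Indistinguishability of causal relations from limited marginals*, arXiv:1607.08540.

[5] M. Pawłowski *et al.*, Nature **461**, 1101 (2009).

[6] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, IEEE Trans. Inf. Theory **57**, 1479 (2011).

[7] M. Tahmasbi, A. Shahrasbi, and A. Gohari, *Critical graphs in index coding*, arXiv:1312.0132.

[8] F. Arbabjolfaei and Y.-H. Kim, *On critical index coding problems*, arXiv:1504.06760.

[9] C. T. Li, *Undecidability of network coding, conditional information inequalities, and conditional independence implication*, IEEE Trans. Inf. Theory **69** (2023).

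[10] L. Kühne and G. Yashfe, *On entropic and almost multilinear representability of matroids*, arXiv:2206.03465.

[11] G. Yashfe, arXiv:2509.06302, Theorem 1 and the matroid formulation that follows it.

[12] *Undecidability of bag query containment and unconditional linear information inequalities*, arXiv:2612.24918; see Appendix A and the references there.

[13] R. Dougherty, C. Freiling, and K. Zeger, IEEE Trans. Inf. Theory **53**, 1949 (2007).

[14] S. El Rouayheb, A. Sprintson, and C. Georghiades, *On the index coding problem and its relation to network coding and matroid theory*, arXiv:0810.0068.

[15] A. Blasiak, R. Kleinberg, and E. Lubetzky, *Lexicographic products and the power of non-linear network coding*, Proc. FOCS (2011), p. 609.

[16] S. Riis, Electron. J. Combin. **14**, R44 (2007).

[17] M. Effros, S. El Rouayheb, and M. Langberg, IEEE Trans. Inf. Theory **61**, 2478 (2015).

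[18] T. H. Chan and R. W. Yeung, IEEE Trans. Inf. Theory **48**, 1992 (2002).

[19] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, *Broadcasting with side information*, Proc. FOCS (2008).

[20] R. W. Yeung, *Information Theory and Network Coding* (Springer, 2008); for type classes, I. Csiszár and J. Körner, *Information Theory*, 2nd ed. (Cambridge University Press, 2011), Ch. 2.

[21] T. Verma and J. Pearl, *Causal networks: semantics and expressiveness*, Proc. 4th Workshop on Uncertainty in Artificial Intelligence (1988).

[22] L. Lovász, *Submodular functions and convexity*, in *Mathematical Programming: The State of the Art* (Springer, 1983).

[23] Z. Zhang and R. W. Yeung, IEEE Trans. Inf. Theory **44**, 1440 (1998).

[24] H. Sun and S. A. Jafar, *Index coding capacity: How far can one go with only Shannon inequalities?*, IEEE Trans. Inf. Theory **61** (2015).
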